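\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theproposition}{B.\arabic{proposition}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pto}{\overset{P}{\longrightarrow}}

\begin{document}

\title{\bf A Short Proof of the Optimality of Rolling Window Selection in FAR Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the optimality theorem of \citet{D2026} for rolling window selection in factor-augmented regression (FAR) models with time-varying parameters. The proof examines only two windows, the pilot and the longest candidate, and needs no bound that is uniform in the window. It also shows that the local linear factor estimator in the selection criterion is exactly the principal component estimator, so that one least-squares bound covers both windows. The argument uses fewer assumptions than the original and gives a smaller bound on the excess loss.
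\end{abstract}

\section{Introduction}

Forecasters with many predictors often reduce them to a few principal components and regress the target on those. \citet{SW2002} establish the consistency of such factor-augmented regression (FAR) forecasts. \citet{BN2002} and \citet{Bai2003} obtain convergence rates for the estimated factors, and \citet{BN2006} do so for the forecast. \citet{BPSW2013} study how much instability in the loadings principal components can tolerate.

When parameters drift, a long estimation window lowers the variance of a forecast and raises its bias. \citet{PT2007} study this trade-off under breaks. For smoothly changing coefficients and observed regressors, \citet{IJR2017} select the window whose forecast is closest to a local linear pilot forecast. \citet{D2026} carries their rule over to latent factors with time-varying loadings, and his main result (Theorem 3) is that the selected window is asymptotically optimal. His proof, the only one we know of, rests on four lemmas with 58 parts in all. They bound weighted cross-moments of the factor estimation error, expand the local linear loading estimator through 48 auxiliary matrices, and then establish rates uniformly over the candidate windows.

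This paper proves the same theorem from three observations. First, no uniform rate is needed. The triangle inequality bounds the excess loss in terms of the pilot error and the smallest loss, and the smallest loss is at most the loss of the longest candidate, which is a non-random window. Second, the loading estimator need not be analyzed, because it cancels exactly from the criterion. Third, the rate required of a forecast is the rate at which the factors converge in root mean square. The Cauchy--Schwarz inequality therefore handles every cross-moment of the factor estimation error, for the rolling and the pilot regressions at once.

Several ingredients are borrowed. The triangle inequality step appears in the proof of Theorem 2 of \citet{D2026}, where it gives a bound up to a constant factor; it is not used there for optimality. Our factor lemma starts from the eigenvector identity of \citet{BN2002} and \citet{Bai2003}. It bounds the remainder in Frobenius norm as in \citet{BN2020}, controls eigenvalues by Weyl's inequality as in \citet{FLM2013}, and treats loading drift as an additional error as in \citet{BPSW2013}. The law of large numbers is obtained by a standard approximation argument; see \citet{Davidson1994}. Our contributions are the reduction to two windows, the exact cancellation, and the common treatment of the two regressions.

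Section \ref{Settings} defines the procedure, Section \ref{Main} states the results, and Section \ref{Conclusion} concludes. Appendix A contains the whole proof. Appendix B, which the proof does not use, examines the lower bound condition in the optimality theorem. Throughout, $\Vert\cdot\Vert$ is the Frobenius norm, inequalities between symmetric matrices refer to the positive semidefinite order, and $c$ and $C$ are positive constants that do not depend on $N$, $T$, the window or the date.

\section{Settings and Framework}
\label{Settings}

The model and the procedure are those of \citet{D2026}. For $t=1,\ldots,T$, let
\begin{equation}
y_{t+h}=\bm z_t^\top\bm\delta(t/T)+\varepsilon_{t+h},\qquad
\bm x_t=\bm\Lambda_t\bm f_t+\bm e_t,\qquad
\bm z_t=(\bm f_t^\top,\bm w_t^\top)^\top.
\label{model}
\end{equation}
Here $\bm f_t$ contains $r$ latent factors, $\bm w_t$ contains $q$ observed regressors, $\bm x_t$ contains $N$ observed series, and $\bm\Lambda_t=\bm\Lambda(t/T)$ is the $N\times r$ matrix of loadings. The integers $r$, $q$ and $h\geq1$ are fixed. Let $\mathcal F_t=\sigma(\bm x_s,\bm z_s,y_s:s\leq t)$ and $\mu_T=\bm z_T^\top\bm\delta(1)$.

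A window of size $R$ consists of the dates $T-R+1,\ldots,T$. Put $\bm X_R=[\bm x_{T-R+1},\ldots,\bm x_T]$, and let the diagonal matrix $\tilde{\bm V}_R$ hold the $r$ largest eigenvalues of $\bm X_R^\top\bm X_R/(NR)$. The estimated factors $\tilde{\bm f}_{t,R}^\top$ are the rows of $\sqrt R$ times a matrix of corresponding orthonormal eigenvectors. Thus
\begin{equation}
\tilde{\bm V}_R\tilde{\bm f}_{t,R}=\frac1{NR}\sum_{s=T-R+1}^T\tilde{\bm f}_{s,R}\,\bm x_s^\top\bm x_t,
\qquad
\frac1R\sum_{t=T-R+1}^T\tilde{\bm f}_{t,R}\tilde{\bm f}_{t,R}^\top=\bm I_r.
\label{eigen}
\end{equation}
Regressing $y_{t+h}$ on $\hat{\bm z}_{t,R}=(\tilde{\bm f}_{t,R}^\top,\bm w_t^\top)^\top$ over $T-R<t\leq T-h$ gives a coefficient $\hat{\bm\delta}_R(1)$ and the forecast $\hat y_{T+h,R}=\hat{\bm z}_{T,R}^\top\hat{\bm\delta}_R(1)$.

The pilot forecast uses a given window $R_0$. Write $\tau_t=(t-T)/T$. Let $\ddot{\bm\Lambda}$ and $\ddot{\bm\Lambda}'$ be the $N\times r$ coefficient matrices from regressing $\bm x_t$ on $\tilde{\bm f}_{t,R_0}$ and $\tau_t\tilde{\bm f}_{t,R_0}$ over $T-R_0<t\leq T$, and set
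\begin{equation}
\ddot{\bm f}_T=\tilde{\bm V}_{R_0}^{-1}\frac1{NR_0}\sum_{t=T-R_0+1}^T
\tilde{\bm f}_{t,R_0}\tilde{\bm f}_{t,R_0}^\top
\big(\ddot{\bm\Lambda}+\tau_t\ddot{\bm\Lambda}'\big)^\top\ddot{\bm\Lambda}\,\tilde{\bm f}_{T,R_0}.
\label{fdd}
\end{equation}
Let $\ddot{\bm\delta}(1)$ be the coefficient on $\hat{\bm z}_{t,R_0}$ from regressing $y_{t+h}$ on $\hat{\bm z}_{t,R_0}$ and $\tau_t\hat{\bm z}_{t,R_0}$ over $T-R_0<t\leq T-h$. The pilot forecast is $\ddot y_{T+h}=(\ddot{\bm f}_T^\top,\bm w_T^\top)\ddot{\bm\delta}(1)$.

The infeasible loss and the feasible criterion are
\[
C_{NT}^0(R)=(\hat y_{T+h,R}-\mu_T)^2,\qquad C_{NT}(R)=(\hat y_{T+h,R}-\ddot y_{T+h})^2.
\]
Their minimizers over a set $\Theta_R$ of candidate windows are $\hat R^0$ and $\hat R$, respectively. As in the original theorem, $R_0$ and $\Theta_R$ are non-random. Ties may be broken in any way, and a forecast whose definition involves a singular matrix may be given any value.

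\section{Main Results}
\label{Main}

Limits are taken as $T\to\infty$, with $N$ and the windows depending on $T$. The following conditions apply to all dates $s,t$ and to each window considered, including the pilot.

\begin{assumption}\label{Ass1}(Factors, loadings and idiosyncratic errors)
\begin{description}
\item[(a)] $\E(\bm f_t\bm f_t^\top)=\bm I_r$.
\item[(b)] $\bm\Lambda_t$ is non-random, $\Vert\bm\Lambda_t\Vert^2\leq CN$, and $\bm\Sigma_N=\bm\Lambda_T^\top\bm\Lambda_T/N$ has a positive definite limit $\bm\Sigma_{\bm\Lambda}$.
\item[(c)] $\mathrm{Var}(\bm e_s^\top\bm e_t)\leq CN$, and $\gamma_{st}=\E(\bm e_s^\top\bm e_t)/N$ satisfies $\sum_{s=T-R+1}^T|\gamma_{st}|\leq C$.
\item[(d)] $\E\Vert\bm\Lambda_s^\top\bm e_t\Vert^4\leq CN^2$.
\end{description}
\end{assumption}

\begin{assumption}\label{Ass2}(Regressors and regression errors)
\begin{description}
\item[(a)] $\E(\varepsilon_{t+h}\mid\mathcal F_t)=0$.
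\item[(b)] $\E\Vert\bm z_t\Vert^8\leq C$, $\E\varepsilon_{t+h}^4\leq C$, and $\E(\bm z_t\bm z_t^\top)\geq c\bm I_{r+q}$.
\item[(c)] There are an $\alpha$-mixing sequence $\{g_t\}$ and numbers $\psi_k\to0$ such that $\E\Vert\bm z_t-\bm z_t^{(k)}\Vert^2\leq\psi_k$, where $\bm z_t^{(k)}=\E(\bm z_t\mid g_{t-k},\ldots,g_{t+k})$.
\end{description}
\end{assumption}

\begin{assumption}\label{Ass3}(Parameter drift)
The function $\bm\delta(\cdot)$ is non-random, $\Vert\bm\delta(t/T)-\bm\delta(1)\Vert\leq C|\tau_t|$, and $\Vert\bm\Lambda_t-\bm\Lambda_T\Vert\leq C\sqrt N|\tau_t|$.
\end{assumption}

These conditions are implied by those of \citet{D2026}. Assumption \ref{Ass1} follows from his Assumptions 1(a), (b), (f), (g) and 2(e). Assumption \ref{Ass2} follows from his Assumption 4. In particular, part (c) is a weak form of his near-epoch dependence condition, after shifting the index of $g_t$ by $h$; the constants in that condition are bounded because its moment order $4m/(m-1)$ is below eight. Assumption \ref{Ass3} follows from the uniform derivative bounds in his Assumption 5.

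For any window $R$, define $\eta_R>0$ by
\[
\eta_R^2=\frac1R+\frac1N+\frac{R^2}{T^2}.
\]
Each of the first two theorems concerns a single non-random window.

\begin{theorem}[Order of the infeasible loss]\label{Thm1}
Under Assumptions \ref{Ass1}--\ref{Ass3}, if $\eta_R\to0$, then $C_{NT}^0(R)=O_P(\eta_R^2)$.
\end{theorem}

\begin{theorem}[Order of the pilot error]\label{Thm2}
Whenever $\tilde{\bm V}_{R_0}$ is nonsingular and the regression defining $(\ddot{\bm\Lambda},\ddot{\bm\Lambda}')$ has full rank,
\begin{equation}
\ddot{\bm f}_T=\tilde{\bm f}_{T,R_0}.
\label{identity}
\end{equation}
Under Assumptions \ref{Ass1}--\ref{Ass3}, if $\eta_{R_0}\to0$, then $\ddot y_{T+h}-\mu_T=O_P(\eta_{R_0})$.
\end{theorem}

The two rates are those of \citet[equations (14) and (17)]{D2026}. Identity \eqref{identity} holds in finite samples, and it shows that Steps 2 and 3 of his algorithm can be skipped. Optimality requires one more condition.

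\begin{assumption}\label{Ass4}(Candidate and pilot windows)
The longest candidate $R_*=\max\Theta_R$ satisfies $R_*\to\infty$ and $R_*\eta_{R_0}^2\to0$.
\end{assumption}

Assumption 7 of \citet{D2026} gives $R_*\to\infty$, $R_*/\min(R_0,N)\to0$ and $NR_0^2/T^2\to0$. It implies Assumption \ref{Ass4}, since
\[
R_*\eta_{R_0}^2=\frac{R_*}{R_0}+\frac{R_*}{N}\Big(1+\frac{NR_0^2}{T^2}\Big).
\]
Fix $\theta\in[0,1/2)$ and let $m_{NRT}^2=\min(R^{1-2\theta},T^2/R^2,N)$. A nonnegative sequence is called bounded away from zero in probability if its reciprocal is $O_P(1)$.

\begin{theorem}[Optimality]\label{Thm3}
Under Assumptions \ref{Ass1}--\ref{Ass4},
\begin{equation}
C_{NT}^0(\hat R)-\inf_{R\in\Theta_R}C_{NT}^0(R)=o_P(R_*^{-1})=o_P\big(m_{N\hat RT}^{-2}+m_{N\hat R^0T}^{-2}\big).
\label{excess}
\end{equation}
Suppose also that $\inf_{R\in\Theta_R}\big(m_{NRT}^2C_{NT}^0(R)\big)$ is bounded away from zero in probability, or only that
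\begin{equation}
\frac{\eta_{R_0}^2}{\inf_{R\in\Theta_R}C_{NT}^0(R)}\pto0.
\label{lower}
\end{equation}
Then
\begin{equation}
\frac{C_{NT}^0(\hat R)}{\inf_{R\in\Theta_R}C_{NT}^0(R)}\pto1
\qquad\text{and}\qquad
\frac{C_{NT}(\hat R)}{\inf_{R\in\Theta_R}C_{NT}^0(R)}\pto1.
\label{ratios}
\end{equation}
\end{theorem}

Theorem \ref{Thm3} contains all three conclusions of \citet[Theorem 3]{D2026}, where $\theta>0$. It does not use his Assumption 3, the uniform bounds in his Assumption 6, the distinctness of the eigenvalues of $\bm\Sigma_{\bm\Lambda}$, the restriction on the number of candidates, or the conditions on $\sqrt N/R$ and $\sqrt{R_0}/N$. The weaker condition \eqref{lower} also matters. Appendix B shows that the original lower bound condition cannot hold when $\theta>0$, whereas \eqref{lower} can.

\section{Conclusion}
\label{Conclusion}

The optimality of the selected window follows from one forecast error bound, applied to the pilot window and to the longest candidate. Nothing about the other candidate forecasts enters the bound on the excess loss, so their number is unrestricted. The local linear re-estimation of the loadings has no effect on the criterion and can be left out in practice. A pilot window chosen from the data, for instance by cross-validation, is not covered here.

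\section*{Appendix A: Proofs of Results}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}

Besides elementary moment inequalities, we use two classical results.
\begin{itemize}
\item \emph{Weyl's inequality} \citep[Section 4.3]{HJ2013}. The $j$th largest eigenvalues of two symmetric matrices $\bm M_1$ and $\bm M_2$ differ by at most $\Vert\bm M_1-\bm M_2\Vert$.
\item \emph{Davydov's inequality} \citep{Davydov1968}. If $U$ and $V$ are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$, then $|\mathrm{Cov}(U,V)|\leq12\,\alpha^{1/2}(\E U^4\,\E V^4)^{1/4}$.
\end{itemize}
Unless a range is shown, sums run over the window $T-R<t\leq T$. For a sequence $\bm a_t$, put $\Vert\bm a\Vert_R=(R^{-1}\sum_t\Vert\bm a_t\Vert^2)^{1/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}
\frac1R\sum_t\Vert\bm a_t\Vert\,\Vert\bm b_t\Vert\leq\Vert\bm a\Vert_R\Vert\bm b\Vert_R.
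\label{CS}
\end{equation}
In the three lemmas, Assumptions \ref{Ass1}--\ref{Ass3} hold and $R$ is a non-random window with $\eta_R\to0$.

\begin{lemma}\label{Lemma1}
For non-random weights with $|\omega_t|\leq1$, which may depend on $T$,
\[
\frac1R\sum_t\omega_t\big(\bm z_t\bm z_t^\top-\E(\bm z_t\bm z_t^\top)\big)=o_P(1),
\qquad
\frac1R\sum_t\omega_t\bm z_t\varepsilon_{t+h}=O_P(R^{-1/2}).
\]
\end{lemma}

\begin{lemma}\label{Lemma2}
There is a random $r\times r$ matrix $\bm H$ such that $\bm H$ and $\tilde{\bm V}_R$ are nonsingular with probability tending to one, $\bm H^{-1}=O_P(1)$, and $\bm\Delta_t=\tilde{\bm f}_{t,R}-\bm H\bm f_t$ satisfies $\Vert\bm\Delta\Vert_R+\Vert\bm\Delta_T\Vert=O_P(\eta_R)$.
\end{lemma}

\begin{lemma}\label{Lemma3}
Let either $\bm p_t=1$ for all $t$, or $\bm p_t=(1,(t-T)/R)^\top$ for all $t$. The regression of $y_{t+h}$ on $\bm p_t\otimes\hat{\bm z}_{t,R}$ over $T-R<t\leq T-h$ has full rank with probability tending to one, and its prediction at $\bm p_T\otimes\hat{\bm z}_{T,R}$ is $\mu_T+O_P(\eta_R)$.
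\end{lemma}

We first deduce the theorems and then prove the lemmas.

\subsection*{Proof of Theorem \ref{Thm1}}

Apply Lemma \ref{Lemma3} with $\bm p_t=1$.\qed

\subsection*{Proof of Theorem \ref{Thm2}}

Take $R=R_0$ and drop the window subscript. With $\bm B=\tilde{\bm V}^{-1}(NR_0)^{-1}\sum_t\tilde{\bm f}_t\bm x_t^\top$, the first equation in \eqref{eigen} reads $\bm B\bm x_t=\tilde{\bm f}_t$. The residuals of the loading regression are orthogonal to $\tilde{\bm f}_t$, that is,
\[
\sum_t\tilde{\bm f}_t\tilde{\bm f}_t^\top\big(\ddot{\bm\Lambda}+\tau_t\ddot{\bm\Lambda}'\big)^\top=\sum_t\tilde{\bm f}_t\bm x_t^\top.
\]
Hence \eqref{fdd} becomes $\ddot{\bm f}_T=\bm B\ddot{\bm\Lambda}\tilde{\bm f}_T$. Least squares is linear in the dependent variable, so $\bm B\ddot{\bm\Lambda}$ and $\bm B\ddot{\bm\Lambda}'$ are the coefficients from regressing $\bm B\bm x_t=\tilde{\bm f}_t$ on $\tilde{\bm f}_t$ and $\tau_t\tilde{\bm f}_t$. These coefficients are $\bm I_r$ and $\bm 0$, which proves \eqref{identity}.

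Now apply Lemma \ref{Lemma3} with $\bm p_t=(1,(t-T)/R_0)^\top$. Up to the scale of its second block of regressors, this is the regression that defines $\ddot{\bm\delta}(1)$. When it has full rank, so does the loading regression, which uses a subset of these regressors and $h$ more dates. Together with Lemma \ref{Lemma2}, this shows that \eqref{identity} applies with probability tending to one. Since $\bm p_T=(1,0)^\top$, the prediction in Lemma \ref{Lemma3} is then $\hat{\bm z}_T^\top\ddot{\bm\delta}(1)=\ddot y_{T+h}$.\qed

\subsection*{Proof of Theorem \ref{Thm3}}

Let $a=\min_{R\in\Theta_R}|\hat y_{T+h,R}-\mu_T|$ and $b=|\ddot y_{T+h}-\mu_T|$. For every $R$, the numbers $C_{NT}(R)^{1/2}$ and $C_{NT}^0(R)^{1/2}$ differ by at most $b$, and therefore so do their minima. It follows that
\begin{equation}
\big|C_{NT}(\hat R)^{1/2}-a\big|\leq b,\qquad a\leq C_{NT}^0(\hat R)^{1/2}\leq a+2b.
\label{sandwich}
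\end{equation}
By Assumption \ref{Ass4}, eventually $R_*\leq R_0$, and then $\eta_{R_*}^2\leq R_*^{-1}+\eta_{R_0}^2=O(R_*^{-1})$. Theorems \ref{Thm1} and \ref{Thm2} give
\begin{equation}
a\leq C_{NT}^0(R_*)^{1/2}=O_P(R_*^{-1/2}),\qquad b=O_P(\eta_{R_0})=o_P(R_*^{-1/2}).
\label{two}
\end{equation}
Thus $0\leq C_{NT}^0(\hat R)-a^2\leq4b(a+b)=o_P(R_*^{-1})$. Because $m_{NRT}^2\leq R_*$ for every $R\in\Theta_R$, this proves \eqref{excess}.

The same inequality gives $\eta_{R_0}^2/a^2\leq R_*\eta_{R_0}^2/\inf_{R\in\Theta_R}\big(m_{NRT}^2C_{NT}^0(R)\big)$, so the first lower bound condition implies \eqref{lower}. Under \eqref{lower}, $a>0$ with probability tending to one and $b/a\pto0$. Dividing \eqref{sandwich} by $a$ yields \eqref{ratios}.\qed

\subsection*{Proof of Lemma \ref{Lemma1}}

Let $\xi_t$ be an entry of $\bm z_t\bm z_t^\top$, and let $\xi_t^{(k)}$ be the same entry of $\bm z_t^{(k)}\bm z_t^{(k)\top}$. Assumption \ref{Ass2}(b)--(c) and the Jensen and Cauchy--Schwarz inequalities give $\E|\xi_t^{(k)}|^4\leq C$ and $\E|\xi_t-\xi_t^{(k)}|\leq C\psi_k^{1/2}$. For fixed $k$, Davydov's inequality shows that the bounded covariances $\mathrm{Cov}(\xi_s^{(k)},\xi_t^{(k)})$ tend to zero uniformly as $|t-s|\to\infty$. Hence $\mathrm{Var}(R^{-1}\sum_t\omega_t\xi_t^{(k)})\to0$, and
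\[
\limsup_{T\to\infty}\E\Big|\frac1R\sum_t\omega_t(\xi_t-\E\xi_t)\Big|\leq C\psi_k^{1/2}.
\]
Letting $k\to\infty$ proves the first claim.

The vector $\bm z_t\varepsilon_{t+h}$ is $\mathcal F_{t+h}$-measurable by \eqref{model}, has mean zero given $\mathcal F_t$, and has bounded second moments. Terms at least $h$ dates apart are therefore uncorrelated, and $\E\Vert\sum_t\omega_t\bm z_t\varepsilon_{t+h}\Vert^2\leq ChR$. This proves the second claim.\qed

\subsection*{Proof of Lemma \ref{Lemma2}}

Drop the window subscript. For $s,t$ in the window, let $d_{st}=\bm x_s^\top\bm x_t/N-\bm f_s^\top\bm\Sigma_N\bm f_t$. By \eqref{model},
\[
Nd_{st}=\bm f_s^\top(\bm\Lambda_s^\top\bm\Lambda_t-\bm\Lambda_T^\top\bm\Lambda_T)\bm f_t
+\bm f_s^\top\bm\Lambda_s^\top\bm e_t+\bm f_t^\top\bm\Lambda_t^\top\bm e_s+\bm e_s^\top\bm e_t.
\]
The matrix in parentheses has norm at most $CNR/T$, by Assumptions \ref{Ass1}(b) and \ref{Ass3}. With $\E\Vert\bm f_t\Vert^4\leq C$ and Assumption \ref{Ass1}(c)--(d), this gives $\E d_{st}^2\leq C(R^2/T^2+1/N+\gamma_{st}^2)$. Put $\bar d_t=(R^{-1}\sum_sd_{st}^2)^{1/2}$. Since $\sum_s\gamma_{st}^2\leq C$, we have $\E\bar d_t^{\,2}\leq C\eta_R^2$ for every $t$ in the window, and so
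\begin{equation}
\Vert\bar d\Vert_R+\bar d_T=O_P(\eta_R).
\label{dbar}
\end{equation}

Let $\bm F$ be the $R\times r$ matrix with rows $\bm f_t^\top$. Lemma \ref{Lemma1} and Assumption \ref{Ass1}(a) give $\bm F^\top\bm F/R\pto\bm I_r$. The matrices $\bm X^\top\bm X/(NR)$ and $\bm F\bm\Sigma_N\bm F^\top/R$ differ in norm by $\Vert\bar d\Vert_R=o_P(1)$. The $r$ largest eigenvalues of the latter are those of $\bm\Sigma_N^{1/2}(\bm F^\top\bm F/R)\bm\Sigma_N^{1/2}\pto\bm\Sigma_{\bm\Lambda}$. By Weyl's inequality, $\tilde{\bm V}$ is nonsingular with probability tending to one and $\tilde{\bm V}^{-1}=O_P(1)$.

Set $\bm H=\tilde{\bm V}^{-1}(R^{-1}\sum_s\tilde{\bm f}_s\bm f_s^\top)\bm\Sigma_N$. As $\Vert\tilde{\bm f}\Vert_R=\sqrt r$, inequality \eqref{CS} gives $\bm H=O_P(1)$. By \eqref{eigen} and \eqref{CS},
\[
\Vert\bm\Delta_t\Vert=\Big\Vert\tilde{\bm V}^{-1}\frac1R\sum_s\tilde{\bm f}_sd_{st}\Big\Vert\leq\sqrt r\,\Vert\tilde{\bm V}^{-1}\Vert\,\bar d_t,
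\]
so \eqref{dbar} yields the stated rate. Finally, substituting $\tilde{\bm f}_t=\bm H\bm f_t+\bm\Delta_t$ in the second equation of \eqref{eigen} and using \eqref{CS} gives $\bm I_r=\bm H(\bm F^\top\bm F/R)\bm H^\top+o_P(1)=\bm H\bm H^\top+o_P(1)$. Hence $\bm H$ is nonsingular with probability tending to one and $\bm H^{-1}=O_P(1)$.\qed

\subsection*{Proof of Lemma \ref{Lemma3}}

A nonsingular linear transformation of the regressors changes neither their rank nor the prediction. We may therefore use the regressors $\hat{\bm u}_t=\bm p_t\otimes((\bm H^{-1}\tilde{\bm f}_{t,R})^\top,\bm w_t^\top)^\top$. Put $\bm u_t=\bm p_t\otimes\bm z_t$. Since $\Vert\bm p_t\Vert\leq\sqrt2$, Lemma \ref{Lemma2} and Assumption \ref{Ass2}(b) give
\begin{equation}
\Vert\hat{\bm u}-\bm u\Vert_R+\Vert\hat{\bm u}_T-\bm u_T\Vert=O_P(\eta_R),\qquad
\Vert\bm u\Vert_R+\Vert\bm u_T\Vert=O_P(1).
\label{u}
\end{equation}
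Let $\sum'$ denote summation over $T-R<t\leq T-h$, and let $\bm S=R^{-1}\sum'\hat{\bm u}_t\hat{\bm u}_t^\top$. By \eqref{CS}, \eqref{u} and Lemma \ref{Lemma1}, with zero weight on the last $h$ dates, $\bm S$ differs by $o_P(1)$ from
\[
\frac1R\sum\nolimits'(\bm p_t\bm p_t^\top)\otimes\E(\bm z_t\bm z_t^\top)\ \geq\ c\,\Big(\frac1R\sum\nolimits'\bm p_t\bm p_t^\top\Big)\otimes\bm I_{r+q}.
\]
The average in parentheses tends to $1$ or to the positive definite matrix $\left(\begin{smallmatrix}1&-1/2\\-1/2&1/3\end{smallmatrix}\right)$. Thus $\bm S$ is nonsingular with probability tending to one and $\bm S^{-1}=O_P(1)$.

Let $\bm\pi=\bm p_T\otimes\bm\delta(1)$. Since $\bm p_t^\top\bm p_T=1$, we have $\bm u_t^\top\bm\pi=\bm z_t^\top\bm\delta(1)$, and so
\[
y_{t+h}=\hat{\bm u}_t^\top\bm\pi+\varepsilon_{t+h}+v_t,\qquad
v_t=\bm z_t^\top\big(\bm\delta(t/T)-\bm\delta(1)\big)-(\hat{\bm u}_t-\bm u_t)^\top\bm\pi.
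\]
Assumption \ref{Ass3} and \eqref{u} give $\Vert v\Vert_R=O_P(\eta_R)$. The least-squares coefficient $\hat{\bm\pi}$ satisfies
\[
\bm S(\hat{\bm\pi}-\bm\pi)=\frac1R\sum\nolimits'\bm u_t\varepsilon_{t+h}
+\frac1R\sum\nolimits'(\hat{\bm u}_t-\bm u_t)\varepsilon_{t+h}
+\frac1R\sum\nolimits'\hat{\bm u}_tv_t.
\]
The first term is $O_P(R^{-1/2})$ by Lemma \ref{Lemma1}. The other two are $O_P(\eta_R)$ by \eqref{CS}, \eqref{u} and $\E\varepsilon_{t+h}^2\leq C$. Hence $\hat{\bm\pi}-\bm\pi=O_P(\eta_R)$, and
\[
\hat{\bm u}_T^\top\hat{\bm\pi}-\mu_T=\hat{\bm u}_T^\top(\hat{\bm\pi}-\bm\pi)+(\hat{\bm u}_T-\bm u_T)^\top\bm\pi=O_P(\eta_R),
\]
again by \eqref{u}.\qed

\section*{Appendix B: More on the Lower Bound Condition}

\begin{proposition}\label{PropB}
Let Assumptions \ref{Ass1}--\ref{Ass4} hold.
\begin{enumerate}
\item If $\theta>0$, then $\inf_{R\in\Theta_R}\big(m_{NRT}^2C_{NT}^0(R)\big)\pto0$.
\item Suppose that $\bm w_t$ contains an intercept, that every candidate regression has full rank almost surely, and that the $\varepsilon_t$ are i.i.d.\ $\mathrm N(0,\sigma^2)$ with $\sigma>0$, independent of the process $\{(\bm x_t,\bm z_t)\}$. If $|\Theta_R|^2R_*\eta_{R_0}^2\to0$, then \eqref{lower} holds.
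\end{enumerate}
\end{proposition}

\subsection*{Proof of Proposition \ref{PropB}}

By \eqref{two}, the infimum in part 1 is at most $R_*^{1-2\theta}C_{NT}^0(R_*)=O_P(R_*^{-2\theta})$.

For part 2, write $\hat y_{T+h,R}=\sum'\ell_ty_{t+h}$, where the least-squares weights $\ell_t$ depend only on $\{(\bm x_t,\bm w_t)\}$. The intercept forces $\sum'\ell_t=1$, so $\sum'\ell_t^2\geq1/R_*$. Given $\{(\bm x_t,\bm z_t)\}$, the error $\hat y_{T+h,R}-\mu_T$ is therefore normal with variance at least $\sigma^2/R_*$. Bounding its density and summing over the candidates gives, for each $K>0$,
\[
\mathrm P\Big(\inf_{R\in\Theta_R}C_{NT}^0(R)\leq K^2\eta_{R_0}^2\Big)\leq\frac K\sigma\,|\Theta_R|\sqrt{R_*}\,\eta_{R_0}\to0.
\]
This is \eqref{lower}.\qed

\medskip
For example, take $N=R_0=\lfloor T^{3/5}\rfloor$ and about $R_*^\rho$ candidates of order $T^{2/5}$, with $0<\rho<1/4$. Then $|\Theta_R|^2R_*\eta_{R_0}^2=O(T^{(4\rho-1)/5})\to0$, and the window conditions of \citet[Theorem 3]{D2026} hold as well.

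\end{document}
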